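# EQUAL COUNTS, HIDDEN BOUNDARIES: HOW LITTLE TOKEN COUNTS CAN REVEAL ABOUT BPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two BPE tokenizers can return the same token count on every input and still segment some inputs differently. We determine how large this ambiguity can be, over every alphabet with at least two letters. With $n$ merges, one count function can be shared by $n!\,2^{-O(n)}$ segmentation functions, and never by more than $n!$. Two count-equivalent tokenizers can have no boundary in common on any input without a long run of one letter, and this exception is necessary. The ambiguity also reaches typical text. For every i.i.d. or Markov source with positive probabilities, the best worst-case boundary precision obtainable from unlimited count queries, at any fixed positive recall, is $\Theta(1/\log n)$. Marking every position as a boundary already achieves this order. In the worst case, the entire count function therefore improves on guessing by at most a constant factor.

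## 1 INTRODUCTION

Language-model services often report token counts while keeping their tokenizers private. Counts have been used to extract vocabulary entries (Debenedetti et al., 2024) and to build offline counters (Gupta, 2026; Land, 2026). An application that aligns spans needs more: it must know where the tokens begin.

The TokenProbe paper (Anonymous, 2026) proves that counts do not always supply this information. Its main theorem shows that the two priority orders of the merges $ab$ and $bc$ give equal counts everywhere but split $abc$ differently. Disjoint copies give $2^{\lfloor\sigma/3\rfloor}$ count-equivalent segmentation functions on $\sigma$ letters. That ambiguity is mild. It is bounded for a fixed alphabet, and the two tokenizers share every boundary outside occurrences of $abc$. In the same paper's experiment, counts yield a boundary F1 of 98.98%. Do counts always determine most of a segmentation?

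They can determine almost none of it. We make three contributions, summarized in Table 1. First, we find the largest size of a count class up to a factor $2^{O(n)}$ (Section 4). Second, we construct count-equivalent tokenizers with disjoint boundaries (Section 5). Third, we show that boundary prediction on random text can remain within a constant factor of chance, even after polynomially many letters of segmented text have been observed (Section 6).

**Table 1:** Count–boundary separations with at most $n$ merges.

| Quantity | Anonymous (2026) | This paper | Limit for all BPE tokenizers |
|---|---|---|---|
| Segmentation functions with one count function | $2^{\min(\lfloor n/2\rfloor,\lfloor\sigma/3\rfloor)}$ | $n!\,2^{-O(n)}$ | at most $n!$ |
| Shared boundaries | all outside $abc$ | none, on inputs without long runs | long runs force some |
| Precision on random text at fixed recall | no bound | $O(1/\log n)$ | $\Omega(1/\log n)$ without queries |

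## 2 RELATED WORK

**Counts and extraction.** The closest results are Theorem 2 and Corollaries 3 and 4 of Anonymous (2026). We adopt that paper's encoder, oracles, boundary certificates and pooled metrics. We know of no stronger earlier separation. The `ctok` project already distinguishes reproducing counts from reproducing boundaries (Land, 2026), and Chen (2026) studies counts empirically as fingerprints of services.

**Structure of BPE.** Berglund & van der Merwe (2023) formalize the encoder and prove the locality property used below. Zouhar et al. (2023) and Nidhögg (2026) study when two merge lists have the same *segmentations*, which is a finer equivalence than ours. Hayase et al. (2024, Appendix C.2) observe that a vocabulary ordered by creation determines its merge list. Our upper bound $n!$ is an application of that observation.

**Borrowed tools.** Merging many pairs at once by keeping left and right operands disjoint comes from recompression (Jeż, 2015). Organizing a text around rare markers is the idea of content-defined chunking (Muthitacharoen et al., 2001). Our random priorities use the continuous-time embedding of Pólya's urn (Athreya & Karlin, 1968).

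## 3 OBSERVATION MODEL AND MERGE SCHEDULES

Fix an alphabet $\Sigma$ of size $\sigma\ge2$. A *pass* $(u,v)$ scans a token sequence from left to right and replaces nonoverlapping adjacent occurrences of $u,v$ by $uv$. A BPE tokenizer $h$ is a finite priority list of such pairs, called merges. Starting from single letters, it runs the pass of the highest-priority merge that occurs, and repeats until none occurs.

Write $C_h(x)$ for the number of output tokens, and $B_h(x)\subseteq\{1,\dots,|x|-1\}$ for the internal boundaries. A *count query* returns $C_h(x)$, and a *segment query* returns $B_h(x)$. Logarithms are natural unless a base is shown.

**Definition 1 (Count equivalence).** Tokenizers are *count-equivalent* if their counts agree on all of $\Sigma^*$. Let $M(n)$ be the largest number of distinct segmentation functions in a count-equivalent family of tokenizers with at most $n$ merges.

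We describe our constructions as *schedules*: finite lists of passes, each run once, in order. Section A.1 proves the next two lemmas.

**Lemma 2 (Locality; cf. Berglund & van der Merwe, 2023, Lemma 2).** *Suppose that, between passes of a tokenizer or schedule, some consecutive tokens spell $y$. The merges made so far inside them form an initial part of the run on $y$ alone. For a schedule, they occur at the same passes.*

Hence the tokens that can ever appear are exactly the strings of count one. Count-equivalent tokenizers automatically share their reachable vocabulary.

**Lemma 3 (Schedules are tokenizers).** *Delete from a schedule the passes that never merge anything. The remaining list is a BPE tokenizer with the same output. Its merges create distinct tokens, and each merge comes after those that create its operands.*

Two kinds of subschedule will recur.

**Rounds.** A *round* is a finite set of pairs in which no string is both a left and a right operand. We run its passes in nonincreasing order of $|uv|$. Occurrences of its pairs cannot overlap, and a newly created token is too long to be an operand later in the round. A round thus merges exactly the occurrences present when it starts.

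**Saturation.** To *saturate* a set $W$ of strings up to length $r$, run all passes $(u,v)$ with $u,v\in W$ and $|uv|\le r$, in nondecreasing order of $|uv|$. Afterwards, adjacent tokens $u,v\in W$ satisfy $|uv|>r$. Otherwise both were already present just after pass $(u,v)$, since later passes create only longer tokens. But a pass leaves no occurrence of its own pair.

The following observation lets us change priorities without changing counts.

**Lemma 4 (Two-sided absorption).** *Consider $g$ consecutive tokens. Suppose that, without competition, their left neighbor would absorb the first $s$ of them one by one, and their right neighbor the last $t$. If no other passes touch them, then under every interleaving of these steps, token $i$ stays unabsorbed exactly when $s<i\le g-t$.*

*Proof.* Tokens in this range are out of reach. If a token $i\le s$ stayed unabsorbed, the right neighbor would never get past it. The left neighbor would then reach and absorb it, a contradiction. The case $i>g-t$ is symmetric. □

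## 4 IDENTIFIABILITY: ONE COUNT FUNCTION, FACTORIALLY MANY SEGMENTATIONS

**Theorem 5 (Largest count class).** *For $n\ge5$ and $m=\lfloor(n-3)/2\rfloor$,*

$$2^{-8m}(m!)^2\le M(n)\le n!. \tag{1}$$

*In particular, $\log M(n)=n\log n-\Theta(n)$. The lower bound is attained by reordering one fixed set of merges that involves only two letters.*

*Proof.* **Construction.** Choose letters $0,1$ and begin with the passes $(1,0)$, $(10,0)$, $(100,0)$. Name four of the resulting tokens

$$a=1,\qquad b=10,\qquad P=100,\qquad T=1000.$$

These passes parse any concatenation of the four strings back into its factors. We may therefore treat $a,b,P,T$ as symbols.

Let $U$ consist of the first $m$ nonempty words over $\{a,b\}$, ordered by length and then lexicographically. Then $U$ contains every nonempty prefix of each of its words. For $w=vc\in U$ with last symbol $c$, introduce

$$R_w=(Pv,\;c),\qquad L_w=(c,\;\overleftarrow v\,T),$$

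where $\overleftarrow v$ reverses the symbols of $v$. Run these $2m$ passes in any order that is nondecreasing in the symbol length of $w$. Each fires on its own output string. By Lemma 3, every such order is a tokenizer with the same $2m+3\le n$ merges.

**Equal counts.** Take any input in $\Sigma^*$. After the first three passes, consider a maximal run $y$ of tokens from $\{a,b\}$. If $P$ precedes $y$, let $s$ be the symbol length of the longest prefix of $y$ in $U$. If $T$ follows $y$, define $t$ likewise from $\overleftarrow y$. Set either number to zero when the neighbor or the prefix does not exist.

By Lemma 4, the remaining passes absorb exactly $\min(|y|,s+t)$ tokens of $y$, where $|y|$ counts symbols. Each absorption lowers the count by one, and no other merges occur. The count is therefore independent of the order.

**Distinct segmentations.** Group the words of $U$ by length $j$ and last symbol $c$, and let $m_{j,c}$ be the group sizes. For $w=vc$ and $w'=v'c$ in one group, consider the input

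$$Pv\,c\,\overleftarrow{v'}\,T .$$

The passes for shorter words leave the three tokens $Pv$, $c$, $\overleftarrow{v'}T$. The earlier of $R_w$ and $L_{w'}$ takes $c$, and no further merge applies. The segmentation function thus reveals every comparison between an $R$-pass and an $L$-pass of the same group.

Run the groups one after another, and within each group alternate $R$-passes and $L$-passes, starting with $R$. A group has $(m_{j,c}!)^2$ such orders. The comparisons determine the order, because the place of a pass is fixed by the number of passes of the other kind before it. Hence $M(n)\ge\prod_{j,c}(m_{j,c}!)^2$.

Let $D$ be the greatest length in $U$. There are $2^j$ words of each length $j<D$, and $m\ge2^D-1$. The weights $p_{j,c}=2^{-(D-j)-2}$ sum to less than one. The multinomial theorem therefore gives

$$\prod_{j,c}m_{j,c}!\ \ge\ m!\prod_{j,c}p_{j,c}^{\,m_{j,c}}\ \ge\ m!\,2^{-4m},$$

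where we used $\sum_{j=1}^{D-1}2^j(D-j)=2^{D+1}-2D-2\le2m$. This proves the lower bound.

**Upper bound.** Fix a count-equivalent family, and let $W$ be its common set of strings of length at least two and count one. In each member, delete the merges that never fire. By Lemma 2, a remaining merge $(u,v)$ is the last merge of the run on $uv$. The remaining merges thus correspond bijectively to $W$. So $|W|\le n$, and each member induces a priority order on $W$.

Two members inducing the same order have the same merge for each $w\in W$, by induction on $|w|$. Indeed, while the run on $w$ has at least three tokens, only merges with shorter outputs are available, so the two runs agree. One pass cannot turn three or more tokens into one. Both runs therefore reach the same pair of tokens, and this pair is the merge for $w$. There are at most $n!$ orders. □

For bytes and $n=50{,}000$, the lower bound exceeds $2^{450{,}000}$. The earlier construction gives $2^{85}$.

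**Corollary 6 (Information missing from counts).** *A procedure with unlimited count queries and $q$ yes/no queries identifies the segmentation function of a tokenizer with at most $n$ merges with worst-case probability at most $2^q/M(n)$. Constant success probability requires $q\ge n\log_2n-O(n)$.*

*Proof.* Draw the target uniformly from an extremal family. Count answers do not depend on the target, so once its coins are fixed, the procedure has at most $2^q$ possible outputs. □

## 5 CERTIFICATION: EQUAL COUNTS, NO COMMON BOUNDARY

Anonymous (2026) certifies a boundary when every consistent tokenizer places it. Two candidates can be enough to prevent all such certificates.

**Theorem 7 (Disjoint boundaries).** *For every $r\ge1$ there are count-equivalent tokenizers $h_+,h_-$ with at most $(r+1)^{2\sigma}$ merges such that*

$$B_{h_+}(x)\cap B_{h_-}(x)=\emptyset$$

*whenever no letter occurs $r+1$ times in a row in $x$.*

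*Proof.* Order $\Sigma$. Both tokenizers first saturate the powers of each letter up to length $r$. Call the resulting tokens *blocks*. A junction between blocks is an *ascent*, a *descent* or a *tie*, according to their letters. Ties occur only inside runs longer than $r$. A *valley* is a block entered by a descent and left by an ascent.

The tokenizer $h_+$ continues with two sequences of rounds.

1. For each letter $c$ in increasing order, every $c$-block merges with the next token if that token starts with a smaller letter.
2. For each letter $c$ in decreasing order, every $c$-block that is still a whole token merges with the next token if that token starts with a larger letter.

Within either sequence, a $c$-block can be a right operand only after round $c$. The first sequence therefore removes exactly the descents. The second removes exactly the ascents whose left block was not entered by a descent. What remains are the ties and the ascents leaving valleys.

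The block letters inside a token strictly rise and then strictly fall, with either part possibly empty. There are at most $(r+1)^{2\sigma}$ such strings. The rounds can thus be taken finite, and Lemma 3 bounds the number of merges.

Define $h_-$ by exchanging left and right in both sequences. It leaves the ties and the descents entering valleys. On every nonempty input, both counts equal

$$1+\#\text{ties}+\#\text{valleys},$$

and the only common boundaries are the ties. □

For example, with $0<1$ and $r\ge2$, the input $1001101$ becomes $(100,110,1)$ under $h_+$ and $(1,0011,01)$ under $h_-$. Some restriction on runs is unavoidable.

**Proposition 8 (Long runs force a common boundary; proof in Section A.2).** *For any two count-equivalent tokenizers and any letter $a$, the segmentations of $a^N$ share a boundary for all large $N$.*

## 6 PREDICTION: EQUAL COUNTS, CHANCE-LEVEL BOUNDARIES

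Against two candidates, a predictor can mark both boundary sets and be right half the time. We now spread almost every boundary over many positions, on text that we do not choose.

**Definition 9 (Regular source).** For a random infinite string $X$, write $\Pr[w\mid u]$ for the probability that the prefix $u$ is followed by $w$. The source is *regular* if there are $\delta>0$, $\Gamma\ge1$ and a letter $0$ such that

$$\Pr[z\mid u]\ge\delta,\qquad \Pr[0^k\mid u]\le\Gamma\Pr[0^k\mid v] \tag{2}$$

for all letters $z$, strings $u,v$ and integers $k\ge1$.

This covers i.i.d., finite-order Markov and finite-state hidden Markov sources with positive parameters (Section A.3). In this section and Section A.4, implied constants depend only on the source.

A *predictor with budget $Q$* first makes adaptive segment queries of total length at most $Q$. It then receives a fresh input $x=X_1\cdots X_N$ and outputs a set $F\subseteq\{1,\dots,N-1\}$. It may be randomized, may know the candidate family, and may make unlimited count queries before and after seeing $x$. With $B=B_h(x)$, its pooled precision, recall and F1 are

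$$\frac{\mathbb E|F\cap B|}{\mathbb E|F|},\qquad \frac{\mathbb E|F\cap B|}{\mathbb E|B|},\qquad \frac{2\,\mathbb E|F\cap B|}{\mathbb E|F|+\mathbb E|B|}.$$

**Theorem 10 (Hidden boundaries on random text).** *For every regular source there are $c_0,c_1>0$ such that the following holds for all large $n$ and all $\varepsilon\in[1/\log n,\,1/2]$. There is a count-equivalent family of tokenizers with at most $n$ merges such that, for every $N\ge(\log n)^6$ and every predictor with budget $Q\le n^{c_0/\log(1/\varepsilon)}$, some member satisfies*

$$\mathbb E|F\cap B|\le\beta\big(\mathbb E|F|+\mathbb E|B|\big)+\varepsilon\,\mathbb E|B|,\qquad \beta=\frac{c_1\log(1/\varepsilon)}{\log n}. \tag{3}$$

**Corollary 11 (Minimax rates).** *Fix a regular source and $\alpha\in(0,1]$, and let $N\ge(\log n)^6$. Consider count-only predictors, and take the worst case over targets with at most $n$ merges.*

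1. *Subject to recall at least $\alpha$ on every target, the best precision is $\Theta_\alpha(1/\log n)$.*
2. *The best F1 is $\Omega(1/\log n)$ and $O(\log\log n/\log n)$.*

*Both lower bounds are attained by marking every offset.*

*Proof.* For precision, take $\varepsilon=\alpha/4$ and $n$ large enough that $\beta\le\alpha/4$. The recall condition gives $(\beta+\varepsilon)\mathbb E|B|\le\frac12\mathbb E|F\cap B|$, so (3) bounds the precision by $2\beta$. For F1, take $\varepsilon=1/\log n$. Then (3) gives the bound $2\beta+2\varepsilon$.

Conversely, each value of $x$ has probability at most $(1-\delta)^N$, so $x$ has entropy $\Omega(N)$. The tokenizations of the strings of length $N$ form a prefix code over at most $n+\sigma$ symbols. The mean length of such a code is at least the entropy divided by $\log(n+\sigma)$ (Cover & Thomas, 2006, Chapter 5). Thus $\mathbb E|B|=\Omega(N/\log n)$ for every target. Marking every offset has recall one and precision $\Omega(1/\log n)$. □

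The rest of this section proves Theorem 10. Rare markers will grow toward each other at random speeds, which hides the point where they meet. Markers that are too close to hide a boundary are joined into one token.

**The family.** Take large integers $L\le r\le L^2$, to be chosen later. Let $k$ be least such that $X$ starts with $0^k$ with probability at most $1/L$. Let $\kappa$ be the least power of two with $\kappa\ge k$. Then $\kappa=O(\log L)$, so $\kappa\le r$, and (2) gives

$$\frac{\delta}{\Gamma L}\le\Pr[0^k\mid u]\le\frac{\Gamma}{L}\qquad\text{for every }u. \tag{4}$$

The schedule has five stages. Only Stage 3 is random.

*Stage 1: markers and fillers.* For $2^i<\kappa$ in increasing order, run the pass $(0^{2^i},0^{2^i})$. Each run of zeros becomes copies of $0^\kappa$, followed by the binary expansion of the remainder in decreasing order. Then, for $2^i<\kappa$ in increasing order, run the round $\{(0^{2^i},0^jz):0\le j<2^i,\ z\ne0\}$. This attaches the remainder to the next letter. The input is now parsed by the complete prefix code

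$$\{0^\kappa\}\cup\{0^jz:0\le j<\kappa,\ z\in\Sigma\setminus\{0\}\},$$

apart from fewer than $\kappa$ final zeros. Codewords that start with $0^k$ are *markers*. All other tokens are *fillers*.

*Stage 2: anchors.* For $j=1,\dots,L$, each marker that has absorbed exactly $j-1$ fillers on its right absorbs the next token, if that token is a filler and the absorbed fillers would total at most $r$ letters. Then do the same on the left, with a separate allowance of $r$ letters. The resulting tokens that contain a marker are *anchors*. Each consists of a left part, a marker and a right part, and has at most $3r$ letters.

*Stage 3: random growth.* Give each side of each possible anchor string $A$ an independent clock that rings $r$ times. Its successive waiting times are independent exponential variables with rates $1,2,\dots,r$. Run one round per ring, in time order. At the $j$th ring for a side of $A$, consider every token with anchor $A$ that has absorbed exactly $j-1$ fillers on that side during this stage. It absorbs its neighbor on that side, if the neighbor is a filler and these $j$ fillers would total at most $r$ letters.

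*Stage 4: joining close anchors.* Sweep $r$ times through the ordered pairs $(A,A')$ of distinct anchor strings, in a fixed order. The round for $(A,A')$ merges adjacent tokens $u,v$ when all of the following hold:

- The first anchor of $u$ is $A$, and the first anchor of $v$ is $A'$.
- Fewer than $L$ fillers lie between the last anchor of $u$ and the first anchor of $v$.
- The stretch from the start of the first anchor of $u$ to the end of the last anchor of $v$ has at most $3r$ letters.

*Stage 5: leftovers.* Saturate, up to length $r$, the strings whose Stage 1 parse contains no marker.

By Lemma 2, the decomposition of a token into Stage 1 or Stage 2 tokens is determined by its string. Every condition above therefore depends only on the two operands. The rounds are valid: in Stages 2 and 3 only the operands on one fixed side contain a marker, and in Stage 4 we have $A\ne A'$. No token exceeds $5r$ letters, so the rounds can be taken finite. By Lemma 3, each outcome of the clocks gives a tokenizer with at most $\sigma^{5r+1}$ merges.

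**Lemma 12 (Count invariance).** *All these tokenizers are count-equivalent.*

*Proof.* Fix any input. Apply Lemma 4 to each maximal run of fillers that survives Stage 2. The reach from either end is set by the letter allowance, and is zero if there is no anchor at that end. The fillers surviving Stage 3 therefore do not depend on the clocks. The clocks affect only the meeting point in a fully absorbed run between two anchors.

No condition in Stage 4 involves these meeting points. By induction over its rounds, the grouping of anchors into tokens is independent of the clocks. Stage 5 acts only on the surviving fillers. □

**Gaps and cycles.** Parse the infinite string $X$ into codewords. A *gap* is the possibly empty sequence of fillers between consecutive markers, and its offsets include its two ends. A gap is *wide* if it has at least $3L$ fillers. Its *label* is the sequence of its first $L$ fillers, or the whole gap if it is shorter.

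Cut the text after the first marker into *cycles*. Each cycle reads gap, marker, …, gap, marker, and ends with the marker that follows its first wide gap. Let $t$ be its number of gaps and $\ell$ its length in letters.

Fix a set $\mathcal R$ of at most $Q$ anchor strings, which will be those exposed by segment queries. A cycle is *good* if it meets the following conditions, and *bad* otherwise.

- **(G1)** $\ell\le r$.
- **(G2)** Its gaps have distinct labels.
- **(G3)** No $L$ consecutive codewords in it form the left or right part of an anchor in $\mathcal R$.

**Lemma 13 (Boundaries in a cycle).** *Fix $x$ and the clocks of the anchors in $\mathcal R$, and consider a cycle contained in $x$.*

1. *Its gaps contain at least one and at most $Z=2t+2\ell/r$ boundaries.*
2. *If it is good, they contain exactly one boundary. That boundary is uniformly distributed over more than $L$ offsets of the wide gap.*

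*Proof.* A wide gap keeps at least $L$ fillers after Stage 2. Stage 4 never joins across it, so it contains a boundary. By saturation, a gap of $d$ letters finally holds at most $2d/r+1$ marker-free tokens, and hence at most $2d/r+2$ boundaries. Summing over gaps proves the first claim.

Now suppose that the cycle is good. By (G1), the letter allowances do not bind in its gaps. Stage 2 turns each label into the right part of the preceding anchor, and leaves $\max(0,g-2L)$ fillers of a gap that had $g$. Stage 3 absorbs all of them.

Consider the $t$ anchors that precede these gaps. They are distinct by (G2). Together they span at most $r+\kappa+r\le3r$ letters, and consecutive ones are separated by fewer than $L$ fillers. They cannot join any other anchor, because the group is bordered on the right by a wide gap, and on the left by a wide gap or by no anchor at all. Each sweep of Stage 4 therefore makes at least one join among them until they form one token. Since $t\le r$, only the boundary in the wide gap survives.

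After Stage 2, that gap has $g'$ free fillers, where $L\le g'\le r$. Each of its two anchors has a part consisting of $L$ fillers of the gap, so neither lies in $\mathcal R$, by (G3). The two competing clocks belong to different sides, so they are independent even if the anchors are equal strings.

After $i$ rings of the left anchor's clock and $j$ of the right anchor's, with $i+j<g'$, the left one rings next with probability $(i+1)/(i+j+2)$. Suppose that after $d$ rings in total, its number of rings is uniform on $\{0,\dots,d\}$. After one more, each value $i\in\{0,\dots,d+1\}$ has probability

$$\frac1{d+1}\left(\frac{i}{d+2}+\frac{d-i+1}{d+2}\right)=\frac1{d+2}.$$

By induction, the meeting point is uniform over $g'+1>L$ offsets. □

**Lemma 14 (Bad cycles are rare; proof in Section A.4).** *Put $\theta=1-\delta$ and suppose that $Q\le\theta^{-L/2}$. Conditionally on any text preceding a cycle,*

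$$\mathbb E\,\ell^2=O(L^2),\qquad \mathbb E\big[Z\,\mathbf 1\{\text{bad}\}\big]\le\eta,\quad\text{where }\eta=O\big(e^{-\Omega(r/L)}+1/L\big).$$

*The length $\ell_0$ of the text through the first marker also satisfies $\mathbb E\,\ell_0^2=O(L^2)$.*

*Proof of Theorem 10.* For a large constant $K$, set

$$r=\left\lfloor\frac{\log_\sigma n-1}{5}\right\rfloor,\qquad L=\left\lfloor\frac{r}{K\log(1/\varepsilon)}\right\rfloor .$$

For large $n$, the integer $L$ is large, $L\le r\le L^2$, and $N\ge L^6$. Each member of the family has at most $n$ merges. A small enough $c_0$ ensures $Q\le\theta^{-L/2}$.

Draw the target by sampling the clocks. By Lemma 12, count answers carry no information about them. The answer to a segment query depends only on the clocks of the anchors that Stage 2 finds in it. Reveal those clocks in full at each query, and let $\mathcal R$ be the set of revealed anchors, so $|\mathcal R|\le Q$.

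Each choice of what to reveal depends only on the predictor's coins and on earlier revelations. Condition on the coins and all revealed clocks. The other clocks keep their independent laws, $X$ keeps its law, and $F$ is a function of $x$ alone. We bound three contributions to $|F\cap B|$.

*Good cycles.* Distinct gaps have disjoint offsets. By Lemma 13, the good cycles contained in $x$ contribute at most $\mathbb E|F|/L$ in expectation.

*Bad cycles.* Let $\nu$ be the number of cycles that start within $x$. The event $\nu\ge i$ is determined by the text before cycle $i$. By Lemmas 13 and 14, the bad cycles contained in $x$ contribute at most $\eta\,\mathbb E\nu$ in expectation.

*The two ends.* Markers contained in $x$ are never split. Every other boundary therefore lies in the initial segment or in one unfinished cycle. Writing $\ell_i$ for the length of cycle $i$, their expected number is at most

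$$2\,\mathbb E\max_{0\le i\le N}\ell_i\le2\Big(\sum_{i=0}^N\mathbb E\,\ell_i^2\Big)^{1/2}=O(L\sqrt N).$$

It remains to compare these terms with $\mathbb E|B|$. Taking expectations in $N\le\ell_0+\sum_{i=1}^{\nu}\ell_i$ gives $\mathbb E\nu=\Omega(N/L)$. Lemma 13 gives $|B|\ge\nu-1$, so $\mathbb E\nu=O(\mathbb E|B|)$. Since $N\ge L^6$, we also have $L\sqrt N\le N/L^2=O(\mathbb E|B|/L)$. Removing the conditioning,

$$\mathbb E|F\cap B|\le\frac{\mathbb E|F|}{L}+O\big(e^{-\Omega(r/L)}+1/L\big)\,\mathbb E|B| .$$

Because $r/L\ge K\log(1/\varepsilon)$ and $\varepsilon\le1/2$, a large $K$ makes the exponential term, including its constant, at most $\varepsilon$. Also $1/L=O(\log(1/\varepsilon)/\log n)$. Thus (3) holds on average over the target. It is linear in the expectations, so it holds for some target. □

## 7 DISCUSSION AND CONCLUSION

A BPE count function fixes the reachable vocabulary, but it can leave open all but $O(n)$ of the $\log_2 n!$ bits in the priority order. It can also leave every boundary uncertified on inputs without long runs, and hold precision on random text within a constant factor of guessing. High boundary accuracy from counts must therefore rest on assumptions about the candidate family beyond its being BPE.

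These are worst-case results for constructed merge lists without pretokenization. They do not measure the ambiguity of trained tokenizers, and Theorem 10 is asymptotic, with constants that we have not optimized. Two gaps remain open: the factor $2^{O(n)}$ in Theorem 5, and the factor $\log\log n$ in the F1 bound.

## REFERENCES

Anonymous. TokenProbe: What token counts reveal about black-box tokenizers. Submission to ICLR 2027, 2026.

Krishna B. Athreya and Samuel Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Annals of Mathematical Statistics*, 39(6):1801–1817, 1968.

Martin Berglund and Brink van der Merwe. Formalizing BPE tokenization. arXiv:2309.08715, 2023.

Bo Chen. Token counts are not model lineage: A frozen-threshold holdout study of black-box LLM API fingerprinting. arXiv:2608.29930, 2026.

Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

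Edoardo Debenedetti et al. Privacy side channels in machine learning systems. In *33rd USENIX Security Symposium*, 2024.

Rohan Gupta. Reverse engineering Claude's token counter. Technical report, 2026. https://grohan.co/2026/02/10/ctoc/.

Jonathan Hayase, Alisa Liu, Yejin Choi, Sewoong Oh, and Noah A. Smith. Data mixture inference: What do BPE tokenizers reveal about their training data? arXiv:2407.16607, 2024.

Artur Jeż. Approximation of grammar-based compression via recompression. *Theoretical Computer Science*, 592:115–134, 2015.

Sander Land. ctok. Software, 2026. https://github.com/sanderland/ctok.

Athicha Muthitacharoen, Benjie Chen, and David Mazières. A low-bandwidth network file system. In *ACM Symposium on Operating Systems Principles*, 2001.

Nicklas Nidhögg. The left ripple of byte-pair encoding: Certified lookbehind for every dictionary. arXiv:2611.13061, 2026.

Vilém Zouhar et al. A formal perspective on byte-pair encoding. arXiv:2306.16837, 2023.

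## A ADDITIONAL PROOFS AND ASSUMPTIONS

### A.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Boundaries are never restored, so no earlier merge crossed either end of this occurrence of $y$. Every earlier scan reached its first token unconsumed, and then acted as it would on $y$ alone. This proves the claim for schedules. For a tokenizer, a pass either does nothing inside $y$, or is the highest-priority pass available there. In the latter case it is the next pass of the run on $y$. □

*Proof of Lemma 3.* By Lemma 2, a token $w$ can be created only by the pass at which the input $w$ becomes one token. The retained passes therefore have distinct outputs. Each of them fires on some input, so each of its operands is a letter or is created only by an earlier pass.

A pass leaves no occurrence of its pair. A new occurrence would need a new copy of an operand, which no later pass creates. The priority encoder therefore never returns to an earlier merge, and it follows the schedule. □

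### A.2 Proof of Proposition 8

*Proof.* Fix a tokenizer $h$, and let $\Lambda$ bound its token lengths. Let $j$ be least such that $(a^{2^j},a^{2^j})$ is not one of its merges. During the run on $a^N$, track a prefix of $m$ copies of $u=a^{2^i}$, starting from $i=0$ and $m=N$.

The pass $(u,u)$ turns this into a prefix of $\lfloor m/2\rfloor$ copies of $a^{2^{i+1}}$. Any other pass can change it only by merging its last copy with the next token, in which case we decrease $m$ by one. The token after the tracked prefix then becomes longer, so this happens at most $\Lambda$ times for each $i$.

For large $N$ we therefore have $m\ge2$ throughout, and the run ends with $i=j$. The output consists of copies of $a^{2^j}$ followed by a suffix of bounded length. Hence $C_h(a^N)/N\to2^{-j}$, and $2^j\in B_h(a^N)$ for all large $N$. Count-equivalent tokenizers have the same limit, and so the same $j$. □

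### A.3 Examples of Regular Sources

In each example, positivity of the parameters gives the first condition in (2). For an i.i.d. source, the second holds with $\Gamma=1$.

For a Markov source of order $d$, only the first $d$ factors of $\Pr[0^k\mid u]$ depend on $u$. So $\Gamma=\delta^{-d}$ suffices.

For a hidden Markov source, let $\rho>0$ bound the initial and transition probabilities from below. After any history, each state comes next with probability at least $\rho$. Thus $\Pr[0^k\mid u]$ lies between $\rho p$ and $p$, where $p$ is the largest probability of emitting $0^k$ from a given starting state. So $\Gamma=1/\rho$ suffices.

### A.4 Proof of Lemma 14

*Proof.* Condition on any sequence of preceding codewords. The next codeword has three properties.

- It is a marker with probability between $\delta/(\Gamma L)$ and $\Gamma/L$, by (4).
- It equals any prescribed codeword with probability at most $\theta$, since its first letter must match.
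- It is longer than $j$ letters with probability at most $\theta^j$, since it must then start with $0^j$.

**Number of gaps.** Consider the event that the next $3L$ codewords are fillers and that one of the following $L$ is a marker. For large $L$, its probability is at least

$$(1-\Gamma/L)^{3L}\Big(1-\big(1-\delta/(\Gamma L)\big)^L\Big)\ge\gamma$$

for a constant $\gamma\in(0,1)$. Each gap is therefore wide with conditional probability at least $\gamma$, and $\mathbb E\,t^2=O(1)$.

**Length.** If that event occurs in a batch of $4L$ codewords, the cycle has ended by the end of the batch. For an integer $s\ge1$, the cycle thus has more than $4Ls$ codewords with probability at most $(1-\gamma)^s$.

By the third property, there is a constant $\lambda>0$ such that the length $Y$ of the next codeword always satisfies $\mathbb E\,e^{\lambda Y}\le e$. Iterating this bound and applying Markov's inequality, $4Ls$ codewords exceed $8Ls/\lambda$ letters with probability at most $e^{-4Ls}$. Hence

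$$\Pr[\ell>8Ls/\lambda]\le(1-\gamma)^s+e^{-4Ls}.$$

The same argument applies to $\ell_0$. This proves both second-moment bounds, and shows that (G1) fails with probability $O(e^{-\Omega(r/L)})$. Since $r\ge L$, it also gives $\mathbb E Z^2=O(1)$.

**Repeated labels.** Fix $i<i'$, and suppose that gaps $i$ and $i'$ of the cycle exist and have the same label. The other $i'-2$ gaps before gap $i'$ are not wide, and each of these events has conditional probability at most $1-\gamma$.

If the label has $j<L$ fillers, gap $i$ must end after exactly $j$ fillers. This has conditional probability at most $\Gamma/L$. Gap $i'$ must then repeat those fillers and end, which has conditional probability at most $\theta^j\Gamma/L$. If the label has $L$ fillers, gap $i'$ repeats it with conditional probability at most $\theta^L$. Conditioning gap by gap, (G2) fails with probability at most

$$\sum_{1\le i<i'}(1-\gamma)^{i'-2}\left(\frac{\Gamma^2}{L^2}\sum_{j\ge0}\theta^j+\theta^L\right)=O(L^{-2}).$$

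**Revealed anchors.** Condition (G3) forbids at most $2Q$ sequences of $L$ codewords. Under (G1), an occurrence must start among the first $r$ codewords. So (G1) holds and (G3) fails with probability at most

$$2Qr\theta^L\le2L^2\theta^{L/2}=O(L^{-2}).$$

Altogether, $\Pr[\text{bad}]=O(e^{-\Omega(r/L)}+L^{-2})$. The Cauchy–Schwarz inequality and $\mathbb E Z^2=O(1)$ give the stated bound on $\mathbb E[Z\,\mathbf 1\{\text{bad}\}]$. □
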